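# Backtesting Large Panels of Prediction Intervals: Validity, Minimax Rates, and the Second-Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dates are needed to backtest $n$ series of prediction intervals jointly. The null hypothesis is correct coverage given the past of the whole panel, with unrestricted, time-varying cross-sectional dependence. Under the alternatives, the coverage errors form a constant vector in an arbitrary compact set $S\not\ni0$. The conditional second moments of the centred violations are within a factor two of an unknown matrix $\Sigma$, with smallest eigenvalue $\lambda>0$.

A convex quadratic programme defines a critical length $T^*(S,\Sigma)$. We construct a test of guaranteed finite-sample level that is powerful with $O(T^*+n\log(2n)/\lambda)$ dates. Order $T^*$ dates are necessary even when the joint null law is known, provided that $S$ consists of small perturbations or $T^*>16n^{3/2}/\lambda$. The constants depend only on the two error probabilities.

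Behind this is a general converse to the second-moment lower bound of minimax testing. For Gaussian shifts and any compact alternative, that bound is sharp up to any factor above $2$ in sample size, and $2$ cannot be lowered. For a simple null on a finite sample space, with density ratios at most $R$, it is sharp up to a factor $O(R)$.

Finally, for all $n$ and $T$, the smallest mean absolute coverage error that a valid backtest can detect in independent violations is of order $T^{-1/2}\min\{T\log(1+n/T),T^2\}^{-1/4}$.

*JEL Classification*: C12, C38, C53, C58.

*Keywords*: Backtesting, Prediction intervals, Cross-sectional dependence, Minimax testing.

## 1 Introduction

Large panels of time series are routinely used to produce one prediction interval, or one Value-at-Risk, per series and per day. Whether those intervals keep their promises is usually checked series by series, with the tests of Kupiec (1995) and Christoffersen (1998). Violations, however, are strongly cross-dependent, since one market shock can push many returns out of their intervals at once.

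Barigozzi and Hallin (2020) meet this difficulty when evaluating intervals built from a two-step dynamic factor model. Among 90 stocks followed over 1948 days, they find proportions of rejections well above the nominal level. They observe that cross-dependence could account for this, and base their global conclusions on Bonferroni or Šidák corrections, which they regard as too conservative. Their discussion raises two questions. Given the dependence among violations, which coverage errors can be detected at all? And how much power is lost if the test must remain valid under every form of dependence?

Joint backtests have been proposed by Wied et al. (2016) and, in high dimension, by Chen and Zhou (2026), with asymptotic guarantees. Wang et al. (2022) obtain finite-sample validity by betting. Optimality has mostly been studied for the related problem of testing a mean, one class of alternatives at a time:

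- norm balls and sparse vectors (Baraud, 2002; Ingster and Suslina, 2003; Donoho and Jin, 2004);
- sparse vectors under particular correlations (Hall and Jin, 2010; Kotekal and Gao, 2023);
- Euclidean separation with unknown covariance (Blanchard and Fermanian, 2021);
- convex sets and cones (Goldenshluger et al., 2015; Wei et al., 2019).

Addario-Berry et al. (2010) study general combinatorial alternatives, with bounds that match in a number of examples. The minimax risk is always determined by a total variation distance to a convex hull (Le Cam, 1986), but that distance can seldom be evaluated. It is usually bounded through the second moment of a mixture likelihood ratio, and a matching test is then sought case by case.

We prove that a matching test always exists in the models described in the abstract, and use it to answer the two questions above. We know of no earlier converse that covers arbitrary sets of alternatives. In spirit, it is a counterpart for testing of the threshold theorem of Frankston et al. (2021), although the proofs are unrelated. Our main tool is a positive statistic whose reciprocal is the terminal value of a supermartingale under each alternative.

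Section 2 gives the hypotheses and defines the critical length. Section 3 describes the backtest and its optimality properties. Section 4 states the general converses, and Section 5 concludes. All proofs are in the Appendix.

### Notation

We write $|x|$ and $|x|_1$ for the Euclidean and $\ell_1$ norms, $\preceq$ for the positive semidefinite order, and $\mathbb I$ for indicators. We put $a\wedge b:=\min(a,b)$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Throughout, $\delta,\beta\in(0,1/4]$ are the prescribed probabilities of errors of the first and second kind.

## 2 Coverage hypotheses for a panel

### 2.1 Null hypothesis and alternatives

Let $H_{it}=1$ if series $i$ falls outside its prediction interval at date $t$, and $H_{it}=0$ otherwise. The nominal violation probability is $\alpha\in(0,1)$. We observe
$$X_t:=(H_{1t}-\alpha,\ldots,H_{nt}-\alpha)'\in[-1,1]^n,\qquad t=1,\ldots,T,$$
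adapted to a filtration $(\mathcal F_t)$.

**Assumption (N).** $\mathrm E[X_t\mid\mathcal F_{t-1}]=0$ for all $t$.

The joint conditional law of the $n$ violations is unrestricted and may depend on the past in any way. A *backtest of level $\delta$* is a test, possibly randomised, whose rejection probability is at most $\delta$ under every law satisfying (N).

Barigozzi and Hallin (2020) condition each series on its own past only. Assumption (N) is stronger, and is the natural requirement for intervals computed from the whole panel.

Let $S\subset\mathbb R^n\setminus\{0\}$ be non-empty and compact. Let $\Sigma$ be positive definite, with smallest eigenvalue $\lambda$.

**Assumption (A).** There is a $\mu\in S$ such that, almost surely and for all $t$,

(i) $\mathrm E[X_t\mid\mathcal F_{t-1}]=\mu$;

(ii) $\Sigma/2\preceq\mathrm E[X_tX_t'\mid\mathcal F_{t-1}]\preceq2\Sigma$.

Denote this class of laws by $\mathcal A(S,\Sigma)$. The user chooses $S$, which need not be convex, symmetric, or sparse. The matrix $\Sigma$ is unknown and may contain any number of strong or weak factors.

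### 2.2 Energy and critical length

For $t\ge0$, define the *energy*
$$\mathcal E_t(S,\Sigma):=\min_\pi\iint\exp\big(t\,\mu'\Sigma^{-1}\nu\big)\,d\pi(\mu)\,d\pi(\nu),\tag{2.1}$$
where $\pi$ ranges over probability measures on $S$. The criterion is convex and quadratic in $\pi$. It is the second moment of the mixture likelihood ratio for $t$ Gaussian observations with covariance $\Sigma$.

**Lemma 1.** *There is a unique $T^*=T^*(S,\Sigma)>0$ such that $\mathcal E_{T^*}(S,\Sigma)=e$. Moreover:*

*(i) $\mathcal E_t\le e^{t/T^*}$ for $t\le T^*$, and $\mathcal E_t\ge e^{t/T^*}$ for $t\ge T^*$;*

*(ii) if $S_0\subset S$ and $\Sigma_0\preceq c\Sigma$, then $T^*(S_0,\Sigma_0)\le c\,T^*(S,\Sigma)$;*

*(iii) $T^*(S_0\cup S_1,\Sigma)\le2\max\{T^*(S_0,\Sigma),T^*(S_1,\Sigma)\}$;*

*(iv) $T^*(S,\Sigma)\le2\sqrt n/\min_{\mu\in S}\mu'\Sigma^{-1}\mu$.*

We call $T^*$ the *critical length*.

## 3 Backtesting, validity, and rates

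### 3.1 Summary of the procedure

Let $m:=\lfloor T/3\rfloor$ and $\ell:=\log(3/(\delta\beta))$. The first $m$ dates are used to estimate the dependence. The next $m$ select a portfolio of violation indicators, and the following $m$ test that portfolio.

**(B.i)** Compute $V:=8m^{-1}\sum_{t\le m}X_tX_t'$. Put $\langle x,y\rangle:=x'V^{-1}y$, with norm $\|\cdot\|$, and $S_V:=\{\mu\in S:\|\mu\|\le1\}$.

**(B.ii)** Choose a probability measure $\pi$ on $S_V$ attaining
$$D:=\min_\pi\iint\big(1+\langle\mu,\nu\rangle/6\big)^m\,d\pi(\mu)\,d\pi(\nu).$$
Write $\mathrm E_\pi$ for integration over independent vectors $u,v$ such that $6u$ and $6v$ have law $\pi$.

**(B.iii)** With $\xi_t:=X_{m+t}$, define for $0\le t\le m$
$$K_t(u,v):=\prod_{s=1}^t\Big\{(1+\langle u,\xi_s\rangle)(1+\langle v,\xi_s\rangle)+\langle u,\xi_s\rangle\langle v,\xi_s\rangle+3\langle u,v\rangle\Big\},$$
$$N_t:=\mathrm E_\pi\big[K_t(u,v)(1+6\langle u,v\rangle)^{m-t}\big].$$
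Then set
$$g_t:=N_{t-1}^{-1}\,\mathrm E_\pi\big[K_{t-1}(u,v)(1+6\langle u,v\rangle)^{m-t}\,u\big],\qquad\widehat\mu:=\frac1m\sum_{t=1}^mg_t .$$

**(B.iv)** Form the portfolio $b:=\sqrt{\ell/m}\;V^{-1}\widehat\mu/\|\widehat\mu\|$.

**(B.v)** Reject (N) if $\prod_{t=2m+1}^{3m}(1+b'X_t)\ge1/\delta$.

The test accepts by default if $m<2$, if $V$ is singular, if $S_V$ is empty, if $\widehat\mu=0$, or if $|b|_1>1/2$.

Step (B.v) is a standard betting test, as in Wang et al. (2022). Learning a direction on a separate subsample is also familiar (see Kim and Ramdas, 2024). The new ingredient is step (B.iii).

### 3.2 Validity and minimax rates

**Proposition 1.** *The procedure is a backtest of level $\delta$ for all $n$, $T$, and $S$. There is a universal constant $C$ such that, for every $\Sigma$, its power is at least $1-\beta$ throughout $\mathcal A(S,\Sigma)$ whenever*
$$T\ge C\Big\{T^*(S,\Sigma)\log\frac1{\delta\beta}+\frac n\lambda\log\frac n{\delta\beta}\Big\}.\tag{3.1}$$

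The next result concerns a competitor who knows the joint null law and has to control the level under that law only.

**Proposition 2.** *Let $P$ be any law of the violation vector with marginal probabilities $\alpha$ and positive definite covariance $\Sigma$. Assume that either*

*(i) $|\mu'\Sigma^{-1}X_1|\le1/2$ $P$-almost surely, for all $\mu\in S$; or*

*(ii) $T^*(S,\Sigma)>16n^{3/2}/\lambda$.*

*Let $T\le T^*/2$. Then every test with rejection probability at most $\delta$ under i.i.d. sampling from $P$ has power at most $\delta+\sqrt{T/T^*}$ against some i.i.d. law in $\mathcal A(S,\Sigma)$.*

That competitor therefore needs at least $T^*/4$ dates. Under (ii), or under (i) with $T^*\ge(n/\lambda)\log(2n)$, the bound (3.1) is also of order $T^*$. In these cases, not knowing the dependence and guarding against all of (N) together cost a factor that depends on $\delta$ and $\beta$ only.

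Minimax rates can now be obtained by evaluating (2.1), with no need to design a test. Here is an example with a factor structure.

**Corollary 1.** *Let $\Sigma=\Lambda\Lambda'+\Psi$ with $\kappa^{-1}I\preceq\Psi\preceq\kappa I$. Assume that the orthogonal projector $\Pi$ onto the columns of $\Lambda$ satisfies $\max_i\Pi_{ii}\le\kappa/n$. For $1\le k\le n/(2\kappa)$, let $S$ consist of the vectors with $k$ entries equal to $\pm\varepsilon$ and all others zero. Then, with constants depending only on $\kappa$,*
$$T^*(S,\Sigma)\asymp\varepsilon^{-2}\log(1+\sqrt n/k).$$

This is the order found for independent series, however strong the factors are. For $k\gg\sqrt n$, it is far below the order $\varepsilon^{-2}$ required for a single series.

**Remark 1 (Serial dependence).** Proposition 1 holds for any adapted process in a cube $[-1,1]^d$, with $d$ in place of $n$. It therefore applies to products of centred violations with bounded predictable instruments, such as lagged violations. If that vector is stationary and $r$-dependent under the alternative, keeping one date in $r+1$ yields an i.i.d. sequence, to which the power bound applies. We do not claim optimality for such alternatives.

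**Remark 2 (Constants and computation).** The constant in (3.1) is large and has not been optimised. For finite $S$, step (B.ii) is a convex quadratic programme with one variable per element of $S$. It can be expensive when $S$ is large.

### 3.3 Panels with more series than dates

Condition (3.1) requires more dates than series. To see what happens otherwise, let $\mathcal B(\varepsilon)$ be the class of laws under which the $H_{it}$ are mutually independent Bernoulli$(\alpha+\mu_i)$ variables with $n^{-1}\sum_i|\mu_i|\ge\varepsilon$. Define
$$n^*:=\min\{T\log(1+n/T),\,T^2\},\qquad\varepsilon_{nT}:=T^{-1/2}(n^*)^{-1/4}.$$

**Proposition 3.** *There are constants $c,C>0$, depending only on $\alpha$, $\delta$, and $\beta$, such that for all $n$ and $T$:*

*(a) some backtest of level $\delta$ has power at least $1-\beta$ throughout $\mathcal B(C\varepsilon_{nT})$;*

*(b) every backtest of level $\delta$ has power at most $\delta+\beta$ against some law in $\mathcal B(c\varepsilon_{nT})$ with $|\mu_i|=c\varepsilon_{nT}$ for all $i$.*

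For a test that must be valid under (N), $n$ independent series are thus worth only $n^*$. The obstruction is a null law that watches the accumulated violations and compensates for them on rare dates. This is related to the gap between adaptive and oblivious contamination found by Canonne et al. (2023).

**Remark 3 (The dimension term is needed).** Take $\varepsilon=c\varepsilon_{nT}$, $S=\{\pm\varepsilon\}^n$, and $\Sigma=\alpha(1-\alpha)I$. Let $n/T\to\infty$ with $n=o(T^{3/2})$. Then $n\varepsilon^2\to0$, so the laws in (b) eventually belong to $\mathcal A(S,\Sigma)$. Lemma 1(iv) gives $T^*=O(T\sqrt{n^*/n})=o(T)$, yet no backtest is powerful. Hence the second term of (3.1) cannot be replaced by one of order $o(n)$.

## 4 The second-moment bound

In the Gaussian experiment, the loss in the second-moment bound can be determined exactly.

**Proposition 4.** *Observe $Y\sim N(\sqrt t\,\Sigma^{-1/2}\mu,I)$, with $\Sigma$ known, and test $\mu=0$ against $\mu\in S$.*

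*(a) Every test of level $\delta$ has power at most $\sqrt{\delta\,\mathcal E_t}$ against some $\mu\in S$.*

*(b) For every $h>0$, some test of level $\delta$ has type II error at most $(\delta\,\mathcal E_{t/(2+2h)})^{-h}$ against every $\mu\in S$.*

*(c) For every $\kappa\in(0,2)$, there is a sequence of such problems in which $\mathcal E_{t/\kappa}\to\infty$ while the best worst-case power tends to $\delta$.*

Along any sequence of problems, vanishing errors at sample size $t$ therefore require $\mathcal E_t\to\infty$. Conversely, $\mathcal E_t\to\infty$ yields vanishing errors at sample size $(2+2h)t$.

A similar converse holds for goodness of fit. It covers a forecaster who announces the entire joint law of the violations, and it involves no condition on the dimension.

**Proposition 5.** *Let $P$ be a strictly positive law on a finite set. Let $\mathcal Q\not\ni P$ be a non-empty compact family of laws satisfying $Q\le RP$. Define $T^*$ by*
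$$\min_\pi\iint\exp\big\{T^*\,\mathrm E_P[(Q/P-1)(\widetilde Q/P-1)]\big\}\,d\pi(Q)\,d\pi(\widetilde Q)=e.$$
*Consider testing $P$ against $\mathcal Q$ from $T$ i.i.d. observations.*

*(a) If $T\le T^*$, every test of level $\delta$ has worst-case power at most $\delta+\sqrt{T/T^*}$.*

*(b) If $T\ge\max\{2,\,18RT^*\log(1/(\delta\beta))\}$, some test of level $\delta$ has worst-case power at least $1-\beta$.*

## 5 Conclusions

Under the conditions of Section 3.2, a single quadratic functional gives the length of an optimal joint backtest. That length is attained, up to a constant, by a test valid under arbitrary cross-sectional dependence. When series far outnumber dates, validity has an unavoidable cost, which we have determined for independent alternatives.

Several questions remain open. One is the exact rate for general $S$ and $\Sigma$ when $n\gg T$. Another is whether condition (ii) of Proposition 2 can be weakened to order $n\log(2n)/\lambda$. A third is optimality against coverage errors that vary over time.

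## References

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics*, 38:3063–3092.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606.

Barigozzi, M. and Hallin, M. (2020). Generalized dynamic factor models and volatilities: consistency, rates, and prediction intervals. *Journal of Econometrics*, 216:4–34. arXiv:1811.10045.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234.

Canonne, C., Hopkins, S., Li, J., Liu, A., and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *Proceedings of FOCS 2023*.

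Chen, L. and Zhou, C. (2026). High dimensional mean test for shrinking random variables with applications to backtesting. arXiv:2602.09542.

Christoffersen, P. F. (1998). Evaluating interval forecasts. *International Economic Review*, 39:841–862.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994.

Frankston, K., Kahn, J., Narayanan, B., and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194:475–495.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9:1645–1712.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics*, 38:1686–1732.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

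Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 30:683–711.

Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. *Information and Inference*, 12.

Kupiec, P. (1995). Techniques for verifying the accuracy of risk measurement models. *Journal of Derivatives*, 3:73–84.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270.

Wang, Q., Wang, R., and Ziegel, J. (2022). E-backtesting. arXiv:2209.00991.

Wei, Y., Wainwright, M. J., and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 47:994–1024.

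Wied, D., Weiß, G., and Ziggel, D. (2016). Evaluating Value-at-Risk forecasts: a new set of multivariate backtests. *Journal of Banking and Finance*, 72:121–132.

## A Technical Appendix

### A.1 Proof of Lemma 1

The integral in (2.1) equals $\sum_{j\ge0}t^jM_j/j!$, where
$$M_j:=\iint(\mu'\Sigma^{-1}\nu)^j\,d\pi\,d\pi=\Big|\int(\Sigma^{-1/2}\mu)^{\otimes j}\,d\pi\Big|^2\ge0.\tag{A1}$$
Let $r:=\min_S\mu'\Sigma^{-1}\mu>0$. The term $M_2$ is the squared Frobenius norm of an $n\times n$ matrix with trace at least $r$, so $M_2\ge r^2/n$. Hence $\mathcal E_t$ is strictly increasing and at least $1+t^2r^2/(2n)$. It is continuous because $S$ is bounded, and $\mathcal E_0=1$. This gives existence, uniqueness, and (iv).

Jensen's inequality gives $\mathcal E_{at}\ge\mathcal E_t^a$ for $a\ge1$, which proves (i). Part (ii) follows from (A1) and $(\Sigma_0^{-1})^{\otimes j}\succeq c^{-j}(\Sigma^{-1})^{\otimes j}$.

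For (iii), write $\pi=p\pi_0+(1-p)\pi_1$, with $\pi_i$ supported on $S_i$. The kernel is positive and $p^2+(1-p)^2\ge1/2$. The energy of the union is therefore at least half the smaller of the two energies. At twice the larger critical length, it is at least $e^2/2>e$ by (i). ∎

### A.2 A reciprocal supermartingale

**Lemma A1.** *Let $A$ be a fixed vector and $U$ a random vector in a Euclidean space, with $\mathrm E|U|^2\le\sigma^2$ and $A+\mathrm EU\ne0$. Then*
$$\mathrm E\,\frac1{|A+U|^2+|U|^2+3\sigma^2}\le\frac1{|A+\mathrm EU|^2}.$$

*Proof.* If $A=0$, use $|\mathrm EU|^2\le\sigma^2$. Otherwise rescale so that $|A|=1$. Put $s:=1+3\sigma^2$, $y:=A'U/s$, and $a:=A'\mathrm EU$. The denominator on the left is
$$s+2A'U+2|U|^2\ge s(1+2y+2y^2).$$
Since $(1+2y+2y^2)(1-2y+2y^2)=1+4y^4\ge1$, the left-hand side is at most
$$s^{-1}\mathrm E[1-2y+2y^2]\le s^{-3}(s^2-2sa+2\sigma^2).$$
Also $|A+\mathrm EU|^2\le1+2a+\sigma^2$. The non-negative numbers $s^2-2sa+2\sigma^2$ and $s(1+2a+\sigma^2)$ have sum at most $s^2+s(1+3\sigma^2)=2s^2$. Their product is therefore at most $s^4$, which proves the claim. ∎

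**Lemma A2.** *Fix $m\ge2$, a positive definite $V$, and a non-empty compact set $S_V\subset\{0<\|\mu\|\le1\}$. Let $\xi_1,\ldots,\xi_m$ be adapted, with conditional mean $\mu$ and conditional second moments $\preceq V$. Define $D$, $N_t$, and $\widehat\mu$ by (B.ii)–(B.iii). Then all $N_t$ are positive, and:*

*(a) if $\mu=0$, then $\mathrm EN_m\le D$;*

*(b) if $\mu\in S_V$, then $\mathrm E[1/N_m]\le D^{-2}$;*

*(c) if $\mu\in S_V$, then with probability at least $1-D^{-1/4}$ we have $\widehat\mu\neq0$ and*
$$\langle\widehat\mu,\mu\rangle/\|\widehat\mu\|\ge\sqrt{(\log D)/(2m)};$$

*(d) $D\ge\mathcal E_{m/18}(S_V,V)$.*

*Proof.* After a linear change of coordinates we may take $V=I$. Write $\mathrm E_{t-1}$ for expectation given the past.

*Step 1: an identity.* Let $w(u,v)=\psi(u)'\psi(v)$ be a positive semidefinite polynomial kernel, known at time $t-1$. Put $A:=\mathrm E_\pi\psi(u)$ and $B:=\mathrm E_\pi[\psi(u)u']$. Let $\sigma^2$ be the squared Frobenius norm of $B$, so that
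$$\sigma^2=\mathrm E_\pi[w(u,v)\,u'v],\qquad\mathrm E_{t-1}|B\xi_t|^2\le\sigma^2.$$
If $k_t$ denotes the $t$-th factor of $K_t$, then
$$\mathrm E_\pi[wk_t]=|A+B\xi_t|^2+|B\xi_t|^2+3\sigma^2.\tag{A2}$$
Each $k_t$ is a positive semidefinite polynomial kernel, and so is any product of such kernels. We apply (A2) to two choices of $w$.

*Step 2: the growth of $N_t$.* Take $w=K_{t-1}(1+6u'v)^{m-t}$. Then $N_{t-1}=|A|^2+6\sigma^2$, and $N_t$ is given by (A2). In particular $N_t\ge N_{t-1}/2$. Since $N_0=D>0$, all $N_t$ are positive.

Moreover $g_t=B'A/N_{t-1}$, so $|g_t|^2\le\sigma^2/N_{t-1}$. Therefore
$$\mathrm E_{t-1}N_t\le|A|^2+2A'B\mu+5\sigma^2\le N_{t-1}\big(1+2g_t'\mu-|g_t|^2\big).$$
This proves (a). With $G:=\sum_{t\le m}(2g_t'\mu-|g_t|^2)$ and $1+x\le e^x$, it also gives
$$\mathrm E[N_me^{-G}]\le D.\tag{A3}$$

*Step 3: the reciprocal.* Let $\mu\in S_V$ and define
$$R_t:=\mathrm E_\pi\big[K_t(u,v)(1+u'\mu)^{m-t}(1+v'\mu)^{m-t}\big],$$
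so that $R_m=N_m$. Differentiate the criterion of (B.ii) along the segment from $\pi$ to the point mass at $\mu$. Minimality gives the usual equilibrium condition of potential theory,
$$\mathrm E_\pi(1+u'\mu)^m\ge D.$$
Hence $R_0\ge D^2$.

Now take $w=K_{t-1}(1+u'\mu)^{m-t}(1+v'\mu)^{m-t}$. With the corresponding $A$ and $B$, we have $R_{t-1}=|A+B\mu|^2$, while $R_t$ is given by (A2). If $R_{t-1}>0$, then $A$ and $B$ do not both vanish, so $R_t>0$. Lemma A1 with $U=B\xi_t$ yields
$$\mathrm E_{t-1}[1/R_t]\le1/R_{t-1}.$$
Iterating proves (b).

*Step 4: the direction.* By the Cauchy–Schwarz inequality, (A3), and (b),
$$\mathrm Ee^{-G/2}\le\big(\mathrm E[N_me^{-G}]\;\mathrm E[1/N_m]\big)^{1/2}\le D^{-1/2}.$$
Thus $G>\frac12\log D$ with probability at least $1-D^{-1/4}$. Here $D\ge1$, by (A1) and the binomial theorem. By convexity, $G/m\le2\widehat\mu'\mu-|\widehat\mu|^2$. When this is positive, so is $\widehat\mu'\mu$, and
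$$2\widehat\mu'\mu-|\widehat\mu|^2\le(\widehat\mu'\mu/|\widehat\mu|)^2.$$
This proves (c).

*Step 5: the two energies.* For the minimiser $\pi$, we have $D=\sum_{j\le m}\binom mj6^{-j}M_j$. Since $S_V$ lies in the unit ball, $0\le M_j\le M_2$ for $j\ge2$.

Put $t=m/18$. From $m!/(m-j)!\ge(m/e)^j$ and $6e<18$, we get $\binom mj6^{-j}\ge t^j/j!$ for all $j\le m$. At $j=2$, the difference is at least $m^2/144-m^2/648>0.02$. On the other hand,
$$\sum_{j>m}t^j/j!\le\sum_{j\ge3}(e/18)^j<0.01.$$
Hence $D\ge\sum_jt^jM_j/j!\ge\mathcal E_t$, which is (d). ∎

### A.3 Proof of Proposition 1

**Lemma A3.** *Let $b$ and $d$ be $\mathcal F_s$-measurable, with $|b|_1\le1/2$, and put $W:=\prod_{t=s+1}^{s+m}(1+b'X_t)$. Under (N), $\mathrm P(W\ge1/\delta)\le\delta$. If instead $\mathrm E[b'X_t-2(b'X_t)^2\mid\mathcal F_{t-1}]\ge d$ at these $m$ dates, then*
$$\mathrm P(W<1/\delta\mid\mathcal F_s)\le e^{-md}/\delta.$$

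*Proof.* Under (N), $W$ is positive with mean one. For the second claim, $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, so $\mathrm E[1/W\mid\mathcal F_s]\le e^{-md}$. Apply Markov's inequality in each case. ∎

The level statement follows. For the power, assume (A). This forces $\lambda\le2$, since $|X_{it}|\le1$. For $C$ large enough, (3.1) then implies
$$m\ge5832\,\ell\,T^*,\qquad m\ge67(n/\lambda)\log\big(6n/(\delta\beta)\big).\tag{A4}$$

We use Theorem 1.2 of Tropp (2011). Consider a symmetric $n\times n$ matrix martingale started at zero, with increments of norm at most $R$ and predictable quadratic variation of norm at most $\sigma^2$. Its norm exceeds $x$ with probability at most $2n\exp\{-x^2/(2\sigma^2+2Rx/3)\}$.

Apply this to the conditionally centred matrices $\Sigma^{-1/2}X_tX_t'\Sigma^{-1/2}$, $t\le m$, with $R=n/\lambda$, $\sigma^2=2mR$, and $x=m/4$. Outside an event of probability at most $2ne^{-m/(67R)}\le\beta/3$, we obtain
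$$2\Sigma\preceq V\preceq18\Sigma.\tag{A5}$$

Condition on $\mathcal F_m$ and assume (A5). All later conditional second moments are then $\preceq V$. In particular $\mu\mu'\preceq V$, so $\mu\in S_V$. Lemma 1(ii) gives $T^*(S_V,V)\le18T^*$. By Lemma A2(d), Lemma 1(i), and (A4),
$$\log D\ge m/(324T^*)\ge18\ell.$$

By Lemma A2(c), outside an event of probability at most $e^{-18\ell/4}\le\beta/3$, we have $b'\mu\ge3\ell/m$. Furthermore,
$$b'Vb=\ell/m,\qquad|b|_1^2\le n|b|^2\le n\ell/(2\lambda m)\le1/4.$$
Lemma A3 thus applies with $d=\ell/m$. It bounds the remaining probability of acceptance by $e^{-\ell}/\delta=\beta/3$. ∎

### A.4 Proof of Proposition 2

We first find a compact set $S_0\subset S$ satisfying (i), with $T^*(S_0,\Sigma)\ge T^*/2$. Under (i), take $S_0=S$.

Under (ii), let $S_0$ and $S_1$ be the parts of $S$ where $\mu'\Sigma^{-1}\mu$ is at most and at least $\lambda/(4n)$, respectively. Since $X_1'\Sigma^{-1}X_1\le n/\lambda$, the set $S_0$ satisfies (i). If $S_1$ is non-empty, Lemma 1(iv) gives $T^*(S_1,\Sigma)\le8n^{3/2}/\lambda<T^*/2$. Hence $S_0$ is non-empty, and Lemma 1(iii) gives the required bound.

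For $\mu\in S_0$, let $Q_\mu$ have density $1+\mu'\Sigma^{-1}x$ with respect to $P$. Under $Q_\mu$, the vector $X_1$ has mean $\mu$ and second moment between $\Sigma/2$ and $3\Sigma/2$. So i.i.d. sampling from $Q_\mu$ satisfies (A).

Let $\pi$ attain $\mathcal E_T(S_0,\Sigma)$, and let $L$ be the density of $\int Q_\mu^{\otimes T}d\pi$ with respect to $P^{\otimes T}$. Then
$$\mathrm E_PL^2=\iint(1+\mu'\Sigma^{-1}\nu)^T\,d\pi\,d\pi\le\mathcal E_T(S_0,\Sigma)\le e^{2T/T^*}\le1+4T/T^*.$$
The $\pi$-average power of any test exceeds its size by at most $\frac12(\mathrm E_PL^2-1)^{1/2}\le\sqrt{T/T^*}$. ∎

### A.5 Proof of Corollary 1

Let $T_0:=T^*(S,I)$. By convexity and invariance under signed permutations, the uniform measure is optimal for $\Sigma=I$. Thus $\mathcal E_t(S,I)=\mathrm E[\cosh(t\varepsilon^2)^J]$, where $J$ is the overlap of two independent uniform $k$-subsets.

Put $y:=(k^2/n)\{\cosh(t\varepsilon^2)-1\}$. Bernoulli's inequality gives $\mathcal E_t\ge1+y$. A hypergeometric variable is dominated by the corresponding binomial one in the convex order (Hoeffding, 1963, Theorem 4), which gives $\mathcal E_t\le e^y$. So $1\le y\le e-1$ at $t=T_0$, and
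$$T_0\asymp\varepsilon^{-2}\log(1+\sqrt n/k).$$

Let $\Sigma_1:=I+\Lambda\Lambda'$. By Lemma 1(ii), $T_0/\kappa\le T^*(S,\Sigma)\le\kappa T^*(S,\Sigma_1)$. Since $0\preceq I-\Sigma_1^{-1}\preceq\Pi$,
$$|\mu'\nu-\mu'\Sigma_1^{-1}\nu|\le\Delta:=\kappa k^2\varepsilon^2/n\qquad(\mu,\nu\in S).$$

If $T_0\Delta\le1/2$, then $\mathcal E_{2T_0}(S,\Sigma_1)\ge e^2e^{-1}$, so $T^*(S,\Sigma_1)\le2T_0$. Otherwise, $\sqrt n/k$ is bounded by a multiple of $\kappa$. Since $\Delta\le k\varepsilon^2/2$, Lemma 1(iv) gives $T^*(S,\Sigma_1)\le4\sqrt n/(k\varepsilon^2)$, which is then of order $T_0$. ∎

### A.6 Proof of Proposition 3

**Part (a).** Put $\varepsilon=C\varepsilon_{nT}$, with $C\ge2$. Since $\varepsilon_{nT}\ge1/T$, the class is empty unless $T\ge2$. Define
$$m:=\lfloor T/2\rfloor,\quad x:=\log(e+n/T)\wedge m,\quad z:=\sqrt{mx}/5,\quad\eta:=\tfrac14\big(1\wedge\sqrt{n/T}\big).$$

Using independent randomisation, replace each $X_{it}$, $t\le m$, by a sign with conditional mean $X_{it}$. Let $Z_i$ be the sum of these signs for series $i$, and put
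$$w_i:=\operatorname{sign}(Z_i)\,\mathbb I(|Z_i|\ge z),\qquad b:=\eta w/\max(|w|_1,\,n\wedge T).$$
Apply the test of Lemma A3 to the next $m$ dates. It has level $\delta$. We now bound its power.

*The number of selected series.* Let $p_i:=\mathrm P(w_i\ne0)$ and $\theta_i:=\operatorname{artanh}\mu_i$. Relative to a sum of $m$ fair signs, $Z_i$ has density proportional to $e^{\theta_iZ_i}$. Hence $|Z_i|$ has a monotone likelihood ratio in $|\mu_i|$, and $p_i$ is a non-decreasing function of $|\mu_i|$.

Split $m$ fair signs into $j=\lceil x/3\rceil$ groups, each of size at least $m/(2j)$. By the Paley–Zygmund inequality and symmetry, each group sum is at least half its standard deviation with probability at least $3/32>e^{-3}$. When all of them are, the total is at least $\sqrt{mj/8}\ge z$. Thus $p_i\ge e^{-x-3}$, and
$$p_+:=\sum_ip_i\ge(n\wedge T)/75=16\eta^2T/75.\tag{A6}$$

*The mean of $w'\mu$.* Let $f(y):=zy^2/(1+zy)$, a convex increasing function on $[0,\infty)$. We have $\mathrm E[\operatorname{sign}Z_i\mid|Z_i|]=\tanh(\theta_i|Z_i|)$, and $\tanh y\ge y/(1+y)$ for $y\ge0$. Chebyshev's sum inequality and Jensen's inequality then give
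$$\mathrm E[w'\mu]\ge A:=\sum_ip_if(|\mu_i|)\ge p_+f(\varepsilon).\tag{A7}$$

*The variance of $w'\mu$.* Write $y=|\mu_i|$, and note that $z^2\ge m/25$. If $y\le30z/m$, then
$$\operatorname{Var}(w_i\mu_i)\le p_iy^2=p_if(y)(1/z+y)\le55(z/m)\,p_if(y).$$
If $y>30z/m$, Hoeffding's inequality gives $\mathrm P(w_i\ne\operatorname{sign}\mu_i)\le e^{-my^2/4}\le e^{-9}$. In this case $p_i\ge1/2$ and $f(y)\ge y/2$, so
$$\operatorname{Var}(w_i\mu_i)\le4y^2e^{-my^2/4}\le4y/\sqrt m\le80(z/m)\,p_if(y).$$
Altogether, $\operatorname{Var}(w'\mu)\le80(z/m)A$.

*Conclusion.* Treating $n\le T$ and $n>T$ separately, one checks that, for a universal $c_1>0$,
$$z/m\le2\eta,\qquad\eta z\ge c_1\sqrt{n^*},\qquad T\eta\varepsilon_{nT}\ge1/4.$$
Since $f(\varepsilon)\ge\frac12\min(z\varepsilon^2,\varepsilon)$, the quantity $\Gamma:=T\eta f(\varepsilon)$ is at least a universal multiple of $C$.

By Chebyshev's inequality, (A6), and (A7), $\mathrm P(w'\mu<A/2)\le3000/\Gamma$. By Markov's inequality and (A6), $\max(|w|_1,n\wedge T)\le75p_+/\beta$ with probability at least $1-\beta/3$. Outside these two exceptional events, $m\,b'\mu\ge\beta\Gamma/450$.

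Finally, $|b|_1\le1/4$ and $|b|^2\le1/(16T)$. Given $b$ with $b'\mu\ge0$, independence yields $\mathrm E(b'X_t)^2\le1/(16T)+b'\mu/4$. Lemma A3 therefore applies with $d=b'\mu/2-1/(8T)$. For $C$ large enough, the total probability of acceptance is at most $\beta$.

**Part (b).** Let $\alpha_0:=\alpha\wedge(1-\alpha)$ and $\varepsilon=c\varepsilon_{nT}$. The constants $C_1,C_2,C_3$ below depend on $\alpha$ only. Since $n^*\ge\log2$, a small $c$ ensures $\varepsilon\le\alpha_0/2$ and $\varepsilon^2T\le1$.

Draw the $\mu_i$ independently and uniformly from $\{\pm\varepsilon\}$, and let $\overline Q$ be the resulting law of the violations. Under $\overline Q$, given past violations, the $H_{it}$ are independent Bernoulli$(\alpha+d_{it})$, where
$$d_{it}=\varepsilon\tanh(L_{it}/2).$$
Here $L_{it}$ is the log-likelihood ratio of $+\varepsilon$ to $-\varepsilon$ for series $i$ before date $t$.

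Given $\mu_i$, the variable $L_{it}$ is a sum of at most $T$ independent terms, each of size $O(\varepsilon)$ and mean $O(\varepsilon^2)$. By Hoeffding's inequality, $\mathrm E\exp(2d_{it}^2/\sigma^2)\le2$ with $\sigma^2:=C_1\varepsilon^4T$. Hence, for every $\tau>0$,
$$\mathrm E\big[d_{it}^2\,\mathbb I(|d_{it}|>\tau)\big]\le2\sigma^2e^{-\tau^2/\sigma^2}.\tag{A8}$$

Put $\gamma:=\beta/(2T)$ and $\tau:=\gamma\alpha_0$. Let $\bar d_{it}$ be $d_{it}$ clipped to $[-\tau,\tau]$, viewed as a function of past violations. Define two more laws recursively:

- Under $Q'$, the violations at date $t$ are conditionally independent, with probabilities $\alpha+\bar d_{it}$.
- Under $P_0$, they are drawn in the same way with probability $1-\gamma$. With probability $\gamma$, they are drawn with probabilities $\alpha-\bar d_{it}(1-\gamma)/\gamma$, which lie in $[0,1]$.

The law $P_0$ satisfies (N) for the filtration generated by the violations. Its total variation distance from $Q'$ is at most $T\gamma=\beta/2$. It remains to compare $Q'$ with $\overline Q$.

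If $n^*=T^2$, then $\varepsilon=c/T\le\tau$ for small $c$, and $Q'=\overline Q$. Otherwise, put $r:=\log(1+n/T)$, so that $\sigma^2=C_1c^4/(T^2r)$. For small $c$ we have $\tau^2/\sigma^2\ge r$. The chain rule for Kullback–Leibler divergence and (A8) give
$$\mathrm{KL}(\overline Q\,\|\,Q')\le C_2\,nT\sigma^2e^{-r}=C_3c^4\,\frac{n/T}{(1+n/T)\log(1+n/T)}\le C_3c^4.$$

By Pinsker's inequality, $\overline Q$ is within total variation distance $\beta$ of $P_0$ when $c$ is small. The average power of any backtest of level $\delta$ is then at most $\delta+\beta$. ∎

### A.7 Proof of Proposition 4

For (a), let $L$ be the mixture likelihood ratio for a measure attaining $\mathcal E_t$. Any test $\phi$ of level $\delta$ satisfies $\mathrm E_0[\phi L]\le\sqrt{\delta\mathcal E_t}$.

For (b), put $\kappa:=2+2h$ and $\mathcal E:=\mathcal E_{t/\kappa}$. Write $\theta=\sqrt t\,\Sigma^{-1/2}\mu$, and let $\pi$ be the image under this map of a measure attaining $\mathcal E$. Define the entire function
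$$F(w):=\int e^{\vartheta'w/\kappa}\,d\pi(\vartheta),\qquad w\in\mathbb C^n.$$
As in Step 3 of Lemma A2, $F(\theta)\ge\mathcal E$ for every $\mu\in S$.

With standard Gaussian vectors $G_1,G_2$, independent of each other and of $Y$, set
$$W:=Y+\sqrt h\,G_1+\mathrm i\sqrt{1+h}\,G_2,\qquad\Phi(Y):=\mathrm E\big[|F(W)|^2\mid Y\big].$$
Under the null, $\mathrm E\exp(u'W+v'\overline W)=\exp(\kappa u'v)$ for real $u,v$. Hence $\mathrm E_0\Phi=\mathcal E$, and rejecting when $\Phi\ge\mathcal E/\delta$ has level $\delta$.

Under the alternative, the law of $W-\theta$ is invariant under multiplication by complex numbers of modulus one. Since $\log|F|$ is subharmonic on each complex line,
$$\mathrm E\log|F(W)|^2\ge\log F(\theta)^2\ge\log\mathcal E^2.$$

We now use reverse hypercontractivity (Borell, 1982). If $Z_1,Z_2$ are jointly Gaussian standard vectors with cross-covariance $(1+h)^{-1/2}I$, then for positive integrable $g$,
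$$\Big(\mathrm E\big[\mathrm E[g(Z_2)\mid Z_1]^{-h}\big]\Big)^{-1/h}\ge\exp\mathrm E\log g(Z_2).$$
Take $Z_1=Y-\theta$, let $Z_2$ be the standardised real part of $W$, and put $g(Z_2)=\mathrm E[|F(W)|^2\mid Z_2]$. By Jensen's inequality, $\mathrm E\log g\ge\log\mathcal E^2$. Hence $\mathrm E\Phi^{-h}\le\mathcal E^{-2h}$, and Markov's inequality gives $\mathrm P(\Phi<\mathcal E/\delta)\le(\delta\mathcal E)^{-h}$.

For (c), we use the classical example in which $\Sigma=I$ and $S$ is the canonical basis. Here $\mathcal E_t=1+(e^t-1)/n$. Let $t=r\log n$ with $\kappa<r<2$, so that $\mathcal E_{t/\kappa}\to\infty$.

In the likelihood ratio $L=n^{-1}\sum_ie^{\sqrt tY_i-t/2}$, keep only the terms with $Y_i\le y:=\sqrt{2\log n}$. Under the null, the truncated sum has mean tending to one and variance at most $e^{-(y-\sqrt t)^2/2}\to0$. Thus $\mathrm E_0|L-1|\to0$, which proves the claim. ∎

### A.8 Proof of Proposition 5

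Take an orthonormal basis of the centred functions in $L_2(P)$. Let $\xi_t$ be the vector of their values at the $t$-th observation. Under $Q$, its mean $\mu_Q$ is the coordinate vector of $Q/P-1$, and its second moment is $\preceq RI$. Under $P$, its mean is zero and its second moment is $I\preceq RI$. With $S:=\{\mu_Q:Q\in\mathcal Q\}$, the number $T^*$ in the statement is $T^*(S,I)$.

Since $1+\mu_Q'\mu_{\widetilde Q}=\mathrm E_P[Q\widetilde Q/P^2]\ge0$, the calculation of Section A.4 gives $\mathrm E_PL^2\le e^{T/T^*}$ for $T\le T^*$. This proves (a).

For (b), apply Lemma A2 with $m=T$, $V=RI$, and $S_V=S$. This set lies in the unit ball of $\|\cdot\|$, because $\mu_Q\mu_Q'\preceq RI$. Part (d) of that lemma and Lemma 1 give
$$D\ge\exp\{T/(18RT^*)\}\ge1/(\delta\beta).$$
Reject when $N_T\ge D/\delta$. By Lemma A2(a), the level is at most $\delta$. By Lemma A2(b), the type II error is at most $1/(\delta D)\le\beta$. ∎
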